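# Public and private precisions provably add: the limits of gradient coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. train on public and private data together by linearly coupling an unclipped public gradient with a clipped and noised private one. We determine how much any method can gain from such a mixture. Under $\mu$-Gaussian differential privacy in dimension $d$, $n$ private samples are worth $n^2/(n+d/\mu^2)$ public ones, and the two sources add up to an effective size $N$.

For quadratic loss with gradient variance $\xi^2$, we show that the minimax squared error in high dimension is $\xi^2/N$, with leading constant one. Mixing therefore gains at most a factor of two over the better source. For smooth non-convex loss with symmetric gradient noise, we show that no method that observes public gradients and privatized batches beats the rate $N^{-1/4}$, and that linear coupling with an inverse-variance weight attains it. The hard instance has additive isotropic Gaussian noise. To our knowledge, this lower bound is new even without privacy.

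## 1 Introduction

Sensitive data are often plentiful, while public data from the same distribution are scarce. Differentially private (DP) training [2] makes the sensitive data usable, at the price of noise that grows with the model size. Several methods reduce this price by mixing public and private gradients [1, 3, 4].

Liu et al. [1] analyze a linear mixture, called *Coupling*, with weight $\alpha$ on the public gradient. For convex loss they choose $\alpha$ by minimizing an error bound. For non-convex loss with symmetric gradient noise they derive a $T^{-1/4}$ rate after $T$ iterations. Both results are upper bounds. They leave open whether a nonlinear mixture, a better clipping function or a different private mechanism could do better.

One line of lower bounds treats convex problems and shows that the better single source is optimal up to constants [5, 6]. The benefit of mixing lies inside those constants, so these bounds cannot measure it.

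Another line treats non-convex problems with a single source. Arjevani et al. [7] prove that $T^{-1/4}$ is optimal under bounded variance. Their oracle usually withholds the next useful coordinate and occasionally reports it greatly amplified, and the symmetry assumed in [1] rules this out. Table 1 summarizes these results.

**Table 1: Lower bounds relevant to mixed training.**

| | loss | sources | scope |
|---|---|---|---|
| [5, 6] | convex | both | up to constants |
| [7] | non-convex | public | asymmetric noise |
| [8] | non-convex | public | SGD-type updates only |
| [9] | non-convex | private | linear in $\sqrt d/n$ |
| Theorem 3.2 | quadratic | both | sharp constant |
| Theorem 4.4 | non-convex | both | Gaussian noise, tight rate |

Our contributions are the following.

1) We bound the Fisher information of any private release, with a constant that the Gaussian mechanism attains in high dimension.
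2) We deduce the exact asymptotic minimax risk for quadratic loss, the optimal weight, and the largest possible gain from mixing.
3) We prove matching lower and upper bounds for non-convex loss under the assumptions of [1]. The lower bound allows arbitrary update rules and an arbitrary, adaptively chosen private mechanism in each iteration.

## 2 Preliminaries

There are $n_{\rm pub}$ public and $n_{\rm priv}$ private samples from one distribution. The parameter is $w\in\mathbb R^d$, the per-sample loss is $l(w;z)$, and $\mathcal L(w)=\mathbb E\,l(w;z)$. The letters $c,C$ denote positive absolute constants, and $Z\sim\mathcal N(0,I_d)$.

### 2.1 Differential privacy

Two datasets are neighbors if one arises from the other by replacing a record with a blank. Under this convention, a sum of vectors of norm at most $R$ has sensitivity $R$, as in [1].

**Definition 2.1 ([10]).** A mechanism is $\mu$-GDP if its outputs on any two neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

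An algorithm with public inputs must be $\mu$-GDP for every value of those inputs. Our lower bounds use only that the KL divergence between outputs on neighbors is at most $\mu^2/2$.

### 2.2 Coupled optimization

Write $g_{t,i}$ for a per-sample gradient at $w_t$. With batch averages, the coupled update is

$$w_{t+1}=w_t-\eta\left[\frac{\alpha}{B_{\rm pub}}\sum_j g_{t,j}+\frac{1-\alpha}{B_{\rm priv}}\Big(\sum_i \mathrm{clip}(g_{t,i})+\sigma RZ\Big)\right].\tag{1}$$

Standard clipping [2] is $g\min\{1,R/\|g\|\}$, and automatic clipping [11] is $Rg/(\|g\|+\gamma)$. In both cases the private sum is $(1/\sigma)$-GDP as a function of its batch.

## 3 The exact value of combining public and private gradients

Define the *effective size* of $n$ private samples as

$$\mathrm{eff}(n,\mu)=\frac{n^2}{n+d/\mu^2}.$$

Its reciprocal is the sampling variance $1/n$ plus the privacy variance $d/(n\mu)^2$. The next lemma shows that every mechanism pays both terms, essentially in full.

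**Lemma 3.1.** *Let $Y$ be the output of a $\mu$-GDP mechanism on $n$ independent samples from $\mathcal N(\theta,\frac{\xi^2}{d}I_d)$. Its Fisher information matrix satisfies*

$$\operatorname{tr}I_Y(\theta)\le\frac{d^2}{\xi^2}\,\min\Big\{n,\ \frac{n^2}{n-1+d/\mu^2}\Big\}\qquad\text{for every }\theta.$$

*The minimum is at most $2\,\mathrm{eff}(n,\mu)$, and at most $\frac{n}{n-1}\mathrm{eff}(n,\mu)$ when $n\ge2$.*

For comparison, one public sample contributes exactly $d^2/\xi^2$.

Consider now $l(w;z)=\frac12\|w-z\|^2$ with $z=w^*+\zeta$ and $\mathbb E\zeta=0$. The excess loss is $\frac12\|w-w^*\|^2$.

**Theorem 3.2 (Exact minimax risk).** *Let $n_{\rm pub}\ge1$ and $n_{\rm priv}\ge2$, and set*

$$N=n_{\rm pub}+\mathrm{eff}(n_{\rm priv},\mu),\qquad \alpha^*=n_{\rm pub}/N.$$

*(a) If $\zeta\sim\mathcal N(0,\frac{\xi^2}dI_d)$, every $\mu$-GDP algorithm satisfies*

$$\sup_{w^*}\mathbb E\|\hat w-w^*\|^2\ge\Big(1-\frac1{n_{\rm priv}}\Big)\frac{\xi^2}{N}.$$

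*(b) For the same noise, one full-batch step of (1) with weight $\alpha^*$, started at the public mean, is $\mu$-GDP and satisfies*

$$\mathbb E\|\hat w-w^*\|^2\le\Big(1+\frac1{n_{\rm pub}}\Big)\Big(1+\frac{\sqrt{2\ln N}+\sqrt2}{\sqrt d}\Big)^2\frac{\xi^2}{N}.$$

*(c) Suppose that $d,n_{\rm pub}\to\infty$, $n_{\rm pub}/n_{\rm priv}\to0$ and $N=O(n_{\rm pub})$. Then a $\mu$-GDP algorithm has risk at most $(1+o(1))\xi^2/N$, uniformly over all symmetric $\zeta$ with $\mathbb E\|\zeta\|^2\le\xi^2$.*

Parts (a) and (c) give the exact minimax risk over the whole noise class of [1], in the regime where public data are scarce but competitive. The algorithm in (c) normalizes the private gradients, as automatic clipping does. Normalization can erase the signal in a few directions, so the algorithm finds these from public data and treats them separately.

## 4 Limits on the convergence of mixed training

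We adopt the two assumptions of [1].

**Assumption 4.1 (Smoothness).** The loss $\mathcal L$ is nonnegative, its gradient is $L$-Lipschitz, and $\mathcal L(0)\le\mathcal L_0$.

**Assumption 4.2 (Gradient noise).** Given the past, the vectors $g_{t,i}-\nabla\mathcal L(w_t)$ are i.i.d. and symmetric about zero, with second moment at most $\xi^2$.

The lower bound covers far more than update (1).

**Definition 4.3.** A *mixed gradient method* runs for $T$ rounds. In round $t$:

- It uses its past observations to choose a point $w_t$, batch sizes $B_{{\rm pub},t},B_{{\rm priv},t}\ge0$, and a privacy level $\mu_t$.
- It observes the public per-sample gradients at $w_t$.
- It chooses any $\mu_t$-GDP mechanism and observes its output on the private per-sample gradients at $w_t$.

It then outputs a point $w_T$. The *cost* of round $t$ is $B_{{\rm pub},t}+\mathrm{eff}(B_{{\rm priv},t},\mu_t)$. The method has *effective size* $N$ if its total cost never exceeds $N$.

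This class includes scheduled weights [4], adaptive clipping and projection [3], momentum and Adam.

### 4.1 Matching lower and upper bounds

Define the rate $r$ by

$$r^2=\frac{\mathcal L_0L}{T}+\xi\sqrt{\frac{\mathcal L_0L}{N}}.$$

We assume $N\ge\xi^2/(\mathcal L_0L)$. For smaller $N$, the starting point already has gradient norm at most $\sqrt2\,r$.

**Theorem 4.4 (Lower bound).** *Let $d\ge C(\mathcal L_0L/r^2)\ln(2T)$. For every mixed gradient method with $T$ rounds and effective size $N$, there is a loss satisfying Assumption 4.1 such that, under gradient noise $\mathcal N(0,\frac{\xi^2}{d}I_d)$,*

$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla\mathcal L(w_t)\|\ge c\,r\Big)\ge\frac12.$$

The dimension condition always holds when $d\ge CT\ln(2T)$.

The hard loss is a sequence of about $\mathcal L_0L/r^2$ locks. Each lock opens only when one shared block of $w$ aligns with a random key, and the next key is invisible until then. Finding a key takes order $d$ nats of information. By Lemma 3.1 this costs order $\xi^2/r^2$, whichever source pays.

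**Theorem 4.5 (Coupling attains the bound).** *Let $b=B_{\rm pub}+\mathrm{eff}(B_{\rm priv},1/\sigma)$ and $N=bT$, and suppose $r\le\xi$. Run (1) from $w_0=0$ with automatic clipping, $R=\gamma=\xi$, and*

$$\alpha=\frac{B_{\rm pub}}b,\qquad\eta=\min\Big\{\frac1{9L},\sqrt{\frac{\mathcal L_0b}{LT\xi^2}}\Big\}.$$

*Under Assumptions 4.1 and 4.2, $\ \frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|\le Cr$.*

### 4.2 Convergence under a fixed privacy budget

Liu et al. calibrate the noise by $\mu^2=T(B_{\rm priv}/n_{\rm priv})^2(e^{1/\sigma^2}-1)$.

**Corollary 4.6.** *Under this calibration with $\sigma\ge1$, the rate in Theorems 4.4 and 4.5 is*

$$r\asymp\sqrt{\frac{\mathcal L_0L}T}+\left(\frac{\mathcal L_0L\,\xi^2}{TB_{\rm pub}+\min\{TB_{\rm priv},\ n_{\rm priv}^2\mu^2/d\}}\right)^{1/4}.$$

Within the range of the two theorems, this has three consequences.

- The exponent in the $T^{-1/4}$ rate of [1, Theorem 4.3] cannot be improved.
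- With equal batch sizes, as in [1], private data change the worst-case rate by at most a constant.
- Training longer cannot raise the value of the private data above $n_{\rm priv}^2\mu^2/d$ public gradients. Without public data, the floor is $(\mathcal L_0L)^{1/4}\big(\xi\sqrt d/(n_{\rm priv}\mu)\big)^{1/2}$.

### 4.3 The optimal weight

In both Theorem 3.2 and Theorem 4.5, $\alpha$ is the public share of the effective size. For large $\sigma^2d$, the odds $(1-\alpha)/\alpha$ therefore decay like $1/(\sigma^2d)$. The weight suggested in [1, Corollary 4.3.2] moves in the same direction, but its odds decay like $1/(\sigma\sqrt d)$.

## 5 Comparison with single-source training

The sharp constant lets us compute the largest gain from mixing. Take the Gaussian quadratic problem with $n_{\rm pub},n_{\rm priv}\to\infty$ and $d/\ln N\to\infty$.

Public-only training has risk $\xi^2/n_{\rm pub}$. A private step from the public warm start, which is the case $\alpha=0$ in the proof of Theorem 3.2(b), has risk $(1+o(1))\xi^2/\mathrm{eff}(n_{\rm priv},\mu)$. By Theorem 3.2, the best improvement in worst-case risk over the better baseline is asymptotically the factor

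$$1+\min\{x,1/x\}\le2,\qquad x=\frac{\mathrm{eff}(n_{\rm priv},\mu)}{n_{\rm pub}}.$$

Coupling attains this factor. As the public fraction grows, the gain rises to two at $x=1$ and then falls. Liu et al. report the same shape for their empirical measure $\Delta$, although our formula makes no numerical prediction for their networks.

## 6 Related works

Variance-optimal weighting of public and private means is due to Ferrando et al. [12] and Lowy et al. [5]. The latter prove optimality including constants in the local model of privacy. Cyffers and Ziani [13] compare thresholding with the best affine estimator. The central-model lower bounds [5, 6, 14] hold up to constants. Ganesh et al. [15] build a particular problem on which mixing beats both sources by a large factor, which is consistent with our worst-case results.

Our upper bounds borrow public centering from [16], the split into a public subspace and a residual from [17], and the use of symmetry to control clipping from [11, 18]. Lemma 3.1 sharpens the score arguments used in private estimation [19, 20, 21]. The added step is to regress out the other samples, which makes the sampling and privacy variances add.

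Chains of hidden directions and the soft projection come from [22, 7]. Menart and Nikolov [23] count the information released by private oracles in non-smooth convex optimization. For finite sums, an instance of Peng et al., described in [24], also hides a dense vector at each stage. Passing from Fisher information to mutual information by a log-Sobolev inequality follows [25]. The private lower bound of Arora et al. [9] has a weaker exponent than ours, but it covers all private algorithms and individually smooth losses.

## 7 Discussion

In the worst case, linear coupling with the right weight leaves no room for improvement in the non-convex rate. For Gaussian quadratic problems it leaves none in the leading constant.

The non-convex constant remains open, as does low dimension. Theorem 4.4 is also tied to the model of [1], where each gradient evaluation carries fresh noise and each batch is privatized separately. It does not cover methods that read loss values, evaluate one sample at two points, or keep unreleased private state between rounds. Theorem 3.2(a) has none of these restrictions.

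## Appendix A: Main proofs

### A.1 Proof of Lemma 3.1

Write the samples as $x_i=\theta+sz_i$, with $s^2=\xi^2/d$ and $z_i\sim\mathcal N(0,I_d)$. Relative to its law at $\theta=0$, the output $Y$ has density

$$\mathbb E_0\Big[\exp\Big(\big\langle\theta,\textstyle\sum_i x_i\big\rangle/s^2-n\|\theta\|^2/(2s^2)\Big)\,\Big|\,Y\Big].$$

This is positive and smooth in $\theta$. Its score is $h/s$, where $h=\mathbb E_\theta[X\mid Y]$ and $X=\sum_iz_i$. Hence $\operatorname{tr}I_Y=\Phi/s^2$ with

$$\Phi=\mathbb E\|h\|^2=\mathbb E\langle h,X\rangle\le nd.$$

The output on the dataset with record $i$ blanked does not depend on $z_i$. Using its law as a reference measure gives $I(z_i;Y\mid z_{-i})\le\mu^2/2$. A law with mean $v$ has KL divergence at least $\|v\|^2/2$ from $\mathcal N(0,I_d)$. Therefore $m_i=\mathbb E[z_i\mid Y,z_{-i}]$ satisfies $\mathbb E\|m_i\|^2\le\mu^2$.

Let $a_i=\mathbb E\langle h,z_i\rangle$, so that $\sum_ia_i=\Phi$. For any scalar $\lambda$, independence of $z_i$ and $X-z_i$ gives

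$$a_i=\mathbb E\langle h-\lambda(X-z_i),z_i\rangle=\mathbb E\langle h-\lambda(X-z_i),m_i\rangle.$$

By Cauchy–Schwarz,

$$a_i^2\le\mu^2\big(\Phi-2\lambda(\Phi-a_i)+\lambda^2(n-1)d\big).$$

Average over $i$, use $\frac1n\sum_i a_i^2\ge(\Phi/n)^2$, and take $\lambda=\Phi/(nd)$:

$$\frac{\Phi^2}{n^2}\le\mu^2\Big(\Phi-\frac{(n-1)\Phi^2}{n^2d}\Big).$$

This rearranges to $\Phi\le dn^2/(n-1+d/\mu^2)$.

For $n\ge2$, the comparison with $\mathrm{eff}$ follows from $n-1+d/\mu^2\ge\frac{n-1}n(n+d/\mu^2)$. For $n=1$, it follows from $\min\{1,\mu^2/d\}\le2/(1+d/\mu^2)$. ∎

### A.2 Proof of Theorem 3.2

Write $m=n_{\rm pub}$, $n=n_{\rm priv}$ and $n_e=\mathrm{eff}(n,\mu)$. The function $V(\alpha)=\alpha^2/m+(1-\alpha)^2/n_e$ has minimum $1/N$, attained at $\alpha^*$.

**Part (a).** Consider the observation consisting of the public data and $\hat w$. Given the public data, Lemma 3.1 applies to $\hat w$, and its score has mean zero. The two information matrices therefore add, and their total trace is at most $J=\frac{d^2}{\xi^2}\cdot\frac{n}{n-1}N$.

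Under the prior $\mathcal N(0,\tau^2I_d)$, the van Trees inequality [26] bounds the Bayes risk below by $d^2/(J+d/\tau^2)$. Let $\tau\to\infty$.

**Part (b).** Let $\xi_1^2=\xi^2(1+1/m)$ and $\delta=\sqrt{2\ln N/d}$. Use standard clipping with $R=(1+\delta)\xi_1$, $\sigma=1/\mu$ and $\eta=1$. Without clipping, the step returns

$$\alpha\bar z_{\rm pub}+(1-\alpha)\big(\bar z_{\rm priv}-RZ/(n\mu)\big),$$

whose risk lies between $\xi^2V(\alpha)$ and $R^2V(\alpha)$.

Clipping moves the result by at most $\frac1n\sum_i(\|g_i\|-R)_+$, where $g_i=\bar z_{\rm pub}-z_i\sim\mathcal N(0,\frac{\xi_1^2}dI_d)$. Gaussian concentration gives

$$\mathbb E(\|g_i\|-R)_+^2\le\xi_1^2\int_0^\infty2t\,e^{-d(\delta+t)^2/2}\,dt\le\frac{2\xi_1^2}{dN}.$$

The triangle inequality in $L^2$ finishes the proof.

**Part (c).** Scale so that $\xi=1$, and fix $\delta\in(0,1/4)$. Constants $C_\delta$ depend only on $\delta$. Each $o(1)$ is for fixed $\delta$ and is uniform in the distribution. Split the public data into $S_1$ and $S_2$, each of size $5\lceil\delta m/5\rceil$, and a remainder $S_3$.

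*Pilot.* Form five block means from $S_1$. Following [27], let $w_0$ be the one whose second-nearest neighbor is closest, and put $e=w_0-w^*$.

If three of the means lie within $t$ of $w^*$, then three means, including $w_0$, lie within $2t$ of $w_0$. These two triples intersect, so $\|e\|\le3t$. Chebyshev's inequality now gives $\mathbb P(\|e\|>3t)\le10\,(5/(\delta mt^2))^3$. Hence $\mathbb E\|e\|^4\le C/(\delta m)^2$.

*Calibration.* Let $\phi_\gamma(x)=x/\sqrt{\|x\|^2+\gamma^2}$. Then $\nabla\phi_\delta(x)=a(x)I-\Gamma(x)$, where

$$a(x)=(\|x\|^2+\delta^2)^{-1/2},\qquad\Gamma(x)=a(x)^3xx^\top.$$

Both $a$ and $\operatorname{tr}\Gamma=\|\Gamma\|_F$ are at most $1/\delta$. Both $a$ and $\Gamma$ are $C_\delta$-Lipschitz, the latter in Frobenius norm. Put $\bar a=\mathbb Ea(\zeta)$ and $\bar\Gamma=\mathbb E\Gamma(\zeta)$. Jensen's inequality gives $\bar a\ge1/(1+\delta)$.

Let $\hat a$ and $\hat\Gamma$ be the averages of $a(w_0-z)$ and $\Gamma(w_0-z)$ over $S_2$, with $\hat a$ raised to $1/(1+\delta)$ if it is smaller. The error $\omega=|\hat a-\bar a|+\|\hat\Gamma-\bar\Gamma\|_F$ satisfies $\omega\le3/\delta$ and $\mathbb E\omega^2\le C_\delta/m$. So $\mathbb E\omega^4=o(1)$.

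Let $P$ project onto the eigenvectors of $\hat\Gamma$ with eigenvalue above $\delta$, and let $Q=I-P$. Then $\operatorname{rank}P\le\delta^{-2}$ and $\|Q\bar\Gamma\|\le\delta+\omega$.

*Private step.* With private gradients $g_i=w_0-z_i$, release

$$Y=\sum_i\big(\delta P\phi_{1/\delta}(g_i)+Q\phi_\delta(g_i)\big)+\frac{1+\delta}\mu Z.$$

Each summand has norm at most $1+\delta$, so $Y$ is $\mu$-GDP. Set $w_{\rm priv}=w_0-(\delta^{-2}P+Q/\hat a)Y/n$. Apart from the Gaussian noise, this equals $w_0-\frac1n\sum_if(g_i)$ with

$$f=\delta^{-1}P\phi_{1/\delta}+Q\phi_\delta/\hat a.$$

Condition on $S_1$ and $S_2$. The function $f$ is odd, so symmetry gives $\mathbb Ef(\zeta)=0$. Since $\|\delta^{-1}\nabla\phi_{1/\delta}(x)-I\|\le\frac32\delta^2\|x\|^2$, we have $\|\mathbb E\nabla f(\zeta)-I\|\le C(\delta+\omega)$. Also $\nabla f$ is $C_\delta$-Lipschitz. The squared error of $w_{\rm priv}$ has three parts.

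- The conditional bias has norm at most $C(\delta+\omega)\|e\|+C_\delta\|e\|^2$. Its mean square is at most $(C\delta+o(1))/m$.
- The sampling variance is at most $C_\delta/n=o(1/m)$.
- The noise variance is at most $(1+\delta)^2\big(\delta^{-6}+(1+\delta)^2d\big)/(n\mu)^2\le(1+C\delta+o(1))/n_e$.

Output $\alpha^*\bar z_{S_3}+(1-\alpha^*)w_{\rm priv}$. The mean $\bar z_{S_3}$ is unbiased and independent of $w_{\rm priv}$. The risk is therefore at most

$$(1+C\delta+o(1))\,V(\alpha^*)+(C\delta+o(1))/m.$$

Since $N=O(m)$, letting $\delta\to0$ slowly enough proves (c). ∎

### A.3 Proof of Theorem 4.4

**The hard function.** Fix an integer $1\le K\le2T$, to be chosen below. Write $w=(x,y_1,\dots,y_K)$, where each $y_k$ has dimension $D'=\lfloor d/(2K)\rfloor$ and $x$ has dimension $D=d-KD'\ge d/2$.

Draw independent uniform unit vectors $u_k\in\mathbb R^D$ (the keys) and $v_k\in\mathbb R^{D'}$ (the locks). For a block $y$, let $\rho(y)=\sqrt{1+\|y\|^2}$ and $\bar y=y/\rho(y)$. Define the alignments

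$$p_k=\langle u_k,\bar x\rangle,\qquad q_k=\langle v_k,\bar y_k\rangle.$$

Fix two smooth nondecreasing functions.

- $\chi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.
- $W$ equals $0$ on $(-\infty,\frac18]$, has $W'\le1$, and has $W'=1$ on $[\frac14,1]$.

With $\chi_j=\chi(q_j)$ and $C_0=1+6\|\chi'\|_\infty$, set

$$P_k=\prod_{j<k}\chi_j,\qquad G_k=(1-\chi_k)P_k,\qquad H_k=p_k+\chi(p_k)(1+q_k),$$

$$F(w)=U(w)-C_0\sum_{k\le K}W(q_k)-\sum_{k\le K}G_kH_k,\qquad U(w)=\tfrac12\rho(x)+\tfrac12\sum_k\rho(y_k).$$

The part visible while key $k$ is being sought is

$$F_k(w)=U(w)-C_0\sum_{j<k}W(q_j)-\sum_{j<k}G_jH_j-P_k\,p_k.$$

**Lemma A.1.** *There is an absolute constant $C_1$ such that the following hold.*

1. *$F(0)-\inf F\le C_1K$, and $\nabla F$ is $C_1$-Lipschitz.*
2. *If $q_K\le\frac12$, then $\|\nabla F(w)\|\ge\frac1{12}$.*
3. *If $p_k\le\frac14$ and $q_j\le\frac18$ for all $j\ge k$, then $\nabla F(w)=\nabla F_k(w)$.*
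4. *$\nabla F_k(w)=\beta(w)+A(w)u_k$, where $\beta$ and $A$ depend only on $(u_j,v_j)_{j<k}$, and $\|A(w)\|_{\rm op}\le C_1$.*

*Proof.* (1) The first claim follows from $U\ge U(0)$, $0\le W(q_k)\le1$, $|H_k|\le3$ and $\sum_k G_k\le1$.

For smoothness, toss independent coins, where coin $j$ succeeds with probability $\chi_j$. Then $G_k$ is the probability that the first failure is at $k$. For $i<j$, the first two failures are at $i$ and $j$ with probability

$$\pi_{ij}=(1-\chi_i)(1-\chi_j)\prod_{l<j,\ l\ne i}\chi_l,$$

so $\sum_{i<j}\pi_{ij}\le1$. Since $1-\chi$ is nonnegative with bounded second derivative, $(\chi')^2\le C(1-\chi)$. Writing $\partial_j=\partial/\partial q_j$, the product rule gives

$$\sum_k|\partial_jG_k|\le2\chi'(q_j)P_j\le C\sqrt{G_j},\qquad\sum_k|\partial_j^2G_k|\le C,\tag{2}$$

$$|\partial_iG_j|+\sum_k|\partial_i\partial_jG_k|\le C\sqrt{\pi_{ij}}\qquad(i<j).$$

View $M=\sum_kG_kH_k$ as a function of $(q,\bar x)$. Each $H_k$ depends only on $(q_k,\bar x)$ and has bounded derivatives up to order two. So $\partial_jM$, $\nabla_{\bar x}M$ and the diagonal blocks $\partial_j^2M$, $\nabla^2_{\bar x}M$ have norm at most $C$.

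The off-diagonal blocks satisfy $\|\partial_j\nabla_{\bar x}M\|\le C\sqrt{G_j}$ and $|\partial_i\partial_jM|\le C\sqrt{\pi_{ij}}$, so their total Frobenius norm is at most $C$. Hence $\|\nabla^2M\|_{\rm op}\le C$.

The map $w\mapsto(q,\bar x)$ acts block by block with bounded first and second derivatives, so composition preserves such a bound. The remaining terms of $F$ have bounded block-diagonal Hessians.

(2) We first treat one block $y$. Suppose its gradient is

$$g=\tfrac12\bar y-a\nabla_y\langle u,\bar y\rangle=\tfrac12\bar y-a\kappa(u-p\bar y),$$

where $u$ is a unit vector, $\kappa=1/\rho(y)$, $a\ge1$ and $p=\langle u,\bar y\rangle\le\frac12$. Using $p^2\le\|\bar y\|^2=1-\kappa^2$,

$$-\langle g,u-\bar y\rangle=\tfrac12(1-p-\kappa^2)+a\kappa(1-p^2-p\kappa^2)\ge\tfrac14-\tfrac12(\kappa^2-\kappa^3)\ge\tfrac16.$$

Since $\|u-\bar y\|\le2$, we get $\|g\|\ge\frac1{12}$. It remains to find such a block.

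If some $q_j\in[\frac14,\frac12]$, take block $y_j$. Here $a=C_0+\partial_jM\ge1$ by (2).

Otherwise, let $k$ be the first index with $q_k<\frac14$. It exists because $q_K\le\frac12$, and $M=H_k$ near $w$. If $p_k\le\frac12$, take block $x$, where $a=1+\chi'(p_k)(1+q_k)\ge1$. If $p_k>\frac12$, take block $y_k$, where $a=1+C_0W'(q_k)\ge1$.

(3) The values and first derivatives of $\chi(p_k)$, $\chi(q_j)$ and $W(q_j)$ vanish for $j\ge k$.

(4) We have $A(w)u=-\nabla_w(P_k\langle u,\bar x\rangle)$, so $\|A\|_{\rm op}\le1+\|\nabla_qP_k\|$. By $(\chi')^2\le C(1-\chi)$, the quantity $\|\nabla_qP_k\|^2$ is at most $C$ times the probability of exactly one failure among the first $k-1$ coins. ∎

**Scaling.** Put $\nu^2=\mathcal L_0L/(C_1^2K)$ and

$$\mathcal L(w)=\frac{C_1\nu^2}{L}\Big(F\Big(\frac{Lw}{C_1\nu}\Big)-\inf F\Big).$$

This loss satisfies Assumption 4.1. From now on we write points in the rescaled coordinates, so the mean gradient is $\nu\nabla F$.

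We use the cap bound $\mathbb P(\langle u,y\rangle>a)\le e^{-Da^2/2}$, valid for a uniform unit vector $u\in\mathbb R^D$ and $\|y\|\le1$.

**An ideal run.** Keep a counter $k$, initially $1$. Whenever the method proposes a point, including its output, increase the counter repeatedly as long as $p_k>\frac14$ at that point. If the counter reaches $K+1$, stop and call the run *finished*. Otherwise, draw the round's gradients with mean $\nu\nabla F_k$.

Call the run *lucky* if some proposal has $q_j>\frac18$ for an index $j$ at least as large as the updated counter. Until the counter exceeds $j$, the run is independent of $v_j$. Hence

$$\mathbb P(\text{lucky})\le K(T+1)e^{-D'/128}\le\tfrac14\qquad\text{if }d\ge CK\ln(2T).$$

Couple the ideal and real runs with the same randomness. If the ideal run is neither lucky nor finished, the two coincide by Lemma A.1(3). Every proposal then has $q_K\le\frac18$, and so has gradient norm at least $\nu/12$. It remains to show that $\mathbb P(\text{finished})\le\frac14$.

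**The cost of one key.** Stage $k$ consists of the rounds answered with counter value $k$. Call it *cheap* if the counter passes $k$ and the stage's total cost is at most $b_0=c_0\xi^2/\nu^2$. We claim that each stage is cheap with probability at most $\frac18$, for a small absolute constant $c_0$.

Condition on all locks, on $u_1,\dots,u_{k-1}$, and on the run up to the moment the counter reaches $k$. The key $u_k$ is still uniform. Consider an auxiliary run that continues with $F_k$ and never tests or changes the counter. It stops when the method outputs, or just before answering a round that would bring the stage's cost above $b_0$.

Let $Y$ be its transcript, including the method's own randomness. Then $Y$ determines a list of at most $T+1$ proposals. If stage $k$ is cheap, the event

$$\mathcal E=\{\text{some listed point has }\langle u_k,\bar x\rangle>\tfrac14\}$$

occurs, since the ideal and auxiliary runs agree until the first such point.

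By Lemma 3.1, applied given the past and the round's public gradients, a round of cost $b_t$ has Fisher information of trace at most $2b_td^2/\xi^2$ about its mean gradient. By Lemma A.1(4), the trace about $u_k$ is at most $C_1^2\nu^2$ times this. The scores of successive rounds are martingale differences. So the likelihood $\ell_u(Y)$ satisfies, for every unit vector $u$,

$$\mathbb E_u\|\nabla_u\ln\ell_u(Y)\|^2\le2C_1^2\nu^2b_0d^2/\xi^2=2C_1^2c_0d^2.$$

The log-Sobolev inequality on the unit sphere of $\mathbb R^D$ [28] states that a probability density $f$ relative to the uniform law satisfies

$$\int f\ln f\le\frac1{2(D-2)}\int f\,\|\nabla\ln f\|^2.$$

Apply it to the posterior of $u_k$, which is proportional to $\ell_u(Y)$, and average over $Y$. This gives $I(u_k;Y)\le Cc_0d$.

If $u_k$ and $Y$ were independent, $\mathcal E$ would have probability at most $(T+1)e^{-D/32}\le e^{-d/128}$. Data processing for the indicator of $\mathcal E$ therefore gives

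$$\mathbb P(\mathcal E)\le\frac{I(u_k;Y)+\ln2}{d/128}\le\frac18,$$

once $c_0$ is small and $d$ exceeds an absolute constant. This proves the claim.

**Choice of $K$.** Take

$$K=\min\left\{2T,\ \left\lceil\sqrt{\frac{2N\mathcal L_0L}{c_0C_1^2\xi^2}}\right\rceil\right\}.$$

Since $b_0=c_0C_1^2K\xi^2/(\mathcal L_0L)$, we have $\min\{T,N/b_0\}\le K/2$. A completed stage that is not cheap uses at least one round and costs more than $b_0$. A finished run thus has at least $K/2$ cheap stages. Their expected number is at most $K/8$, so Markov's inequality gives $\mathbb P(\text{finished})\le\frac14$.

Finally, $N\ge\xi^2/(\mathcal L_0L)$ implies $K\le C\mathcal L_0L/r^2$. The dimension hypothesis therefore supplies $d\ge CK\ln(2T)$, and $\nu/12\ge cr$. The conclusion holds with probability at least $\frac12$ for random keys and locks, so it holds for some fixed choice of them. ∎

### A.4 Proof of Theorem 4.5

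Let $\phi(x)=x/(\|x\|+\xi)$. Its Jacobian is symmetric, with eigenvalues between $\xi/(\|x\|+\xi)^2$ and $1/\xi$. Write $g=\nabla\mathcal L(w_t)$ and $Q_t=\min\{\|g\|^2,\xi\|g\|\}$.

Because $\phi$ is odd and the noise $\zeta$ is symmetric, the mean clipped gradient is

$$\bar g=\xi\,\mathbb E\phi(g+\zeta)=\frac\xi2\,\mathbb E\int_{-1}^1\nabla\phi(\zeta+sg)\,g\,ds.$$

Thus $\|\bar g\|\le\min\{\|g\|,\xi\}$, and so $\|\bar g\|^2\le Q_t$. For the drift, keep only $|s|\le\min\{1,\xi/\|g\|\}$ in the integral and apply Jensen's inequality:

$$\langle\bar g,g\rangle\ge Q_t\,\mathbb E\frac{\xi^2}{(\|\zeta\|+2\xi)^2}\ge\frac{Q_t}9.$$

Let $S=\alpha\|g\|^2+(1-\alpha)Q_t\ge Q_t$. The conditional mean of the bracket in (1) has inner product at least $S/9$ with $g$, and squared norm at most $S$. The variance of the bracket is at most

$$\frac{\alpha^2\xi^2}{B_{\rm pub}}+\frac{(1-\alpha)^2\xi^2}{\mathrm{eff}(B_{\rm priv},1/\sigma)}=\frac{\xi^2}b,$$

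where the term of an empty batch is omitted. Smoothness and $\eta\le1/(9L)$ give

$$\mathbb E[\mathcal L(w_{t+1})-\mathcal L(w_t)]\le-\frac\eta{18}\mathbb EQ_t+\frac{L\eta^2\xi^2}{2b}.$$

Summing over $t$,

$$\frac1T\sum_{t<T}\mathbb EQ_t\le\frac{18\mathcal L_0}{\eta T}+\frac{9L\eta\xi^2}b\le162\,r^2.$$

The theorem follows from $\|g\|\le\sqrt{Q_t}+Q_t/\xi$, Jensen's inequality and $r\le\xi$. ∎

### A.5 Proof of Corollary 4.6

For $\sigma\ge1$ we have $\sigma^{-2}\le e^{1/\sigma^2}-1\le2\sigma^{-2}$. The private part of $N$ has reciprocal

$$\frac1{TB_{\rm priv}}+\frac{\sigma^2d}{TB_{\rm priv}^2}.$$

By the calibration, the second term lies between $d/(n_{\rm priv}\mu)^2$ and twice that value. So the private part of $N$ is between one third of $\min\{TB_{\rm priv},n_{\rm priv}^2\mu^2/d\}$ and that minimum. Substituting into $r$ gives the claim. ∎
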